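# Average-Case Limits of General Coded Computing: The Straggler Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

General coded computing protects the evaluation of an unstructured function, such as a neural network, by running it on mixtures of the $K$ inputs of a batch. Its known convergence guarantees fix the batch and allow $S=o(N)$ stragglers among $N$ workers. In that regime plain replication is already exact. This paper determines whether, and by how much, coding can beat replication for non-smooth functions. We use an average-case model that covers a fixed function of Gaussian data, and also a network with a Gaussian first layer on an arbitrary batch.

We construct one scheme that, for every square-integrable function, reaches any target loss under any fixed fraction $S/N<1$ of worst-case stragglers. The redundancy $N/K$ that it needs does not depend on $K$. We also prove a converse for all encoders. For every non-affine ReLU network, once $S$ exceeds $N/K$ by a constant factor, the optimal mean-squared error is
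$$\Theta\Big(\frac SN\,\log^{-3/2}\frac{2N}{K}\Big),$$
whereas replication gives $\Theta(S/N)$. The exponent $3/2$ becomes $1$ for the Lipschitz class and $1/2$ for hard classifiers. For a fixed batch size, the loss can vanish if and only if $N-S=N^{1-o(1)}$. If workers instead straggle independently with probability $p$, the optimal loss is $p^{(1+o(1))N/K}$, so replication has the best exponent. The converses cover linear decoders for each individual network, and all decoders for the Gaussian process with the same covariance.

## I. Introduction

A distributed computation finishes only when enough of its workers respond. Coded computing adds redundant tasks so that slow workers can be ignored [2]. For polynomials the benefit is well understood. Lagrange Coded Computing (LCC) evaluates a polynomial of degree $D$ on $K$ inputs with $D(K-1)+S+1$ workers, while replication needs $K(S+1)$ [3].

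Machine-learning workloads are not low-degree polynomials, and several schemes therefore aim at approximate recovery. Parity models train an auxiliary network for the coded inputs [9]. Berrut Approximated Coded Computing (BACC) runs the original function and decodes by rational interpolation [4]. Moradi, Tahmasebi and Maddah-Ali [1] introduced General Coded Computing (GCC), which derives spline encoders and decoders from an end-to-end loss. For functions with two bounded derivatives, they prove a loss of $\mathcal O(S^3/N^3)$ under worst-case stragglers and $\mathcal O(\log^3N/N^3)$ under independent stragglers. They list as open the choice of design points, the optimality of the rates, and the extension to Lipschitz functions. Later work treats data manifolds [5], Byzantine workers [6], [8], and multiple functions [7].

A more basic question precedes these. The rates above concern a fixed batch, and the worst-case rate tends to zero only if $S=o(N)$. But then $N\ge K(S+1)$ for large $N$, and replication has zero loss. Coding is needed when $S>N/K$. To our knowledge, no scheme has been shown to beat replication in order in this range for general non-smooth functions.

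No scheme can do so if the function is chosen adversarially together with the stragglers (Remark 1). We therefore average over the function or over the data, and keep the stragglers worst-case. Our contributions are the following.

- **A coding theorem without smoothness.** One scheme, which does not depend on the function, has vanishing loss as $N/K\to\infty$ under any fixed fraction of stragglers, uniformly in $K$ (Theorem 1).
- **Optimal rates.** A converse for arbitrary encoders, valid with noiseless outputs and exact arithmetic, matches this bound (Theorem 2). It gives the optimal order for every ReLU network and for the Lipschitz class (Corollary 1).
- **The recovery threshold.** For a fixed batch size and a non-smooth function, $N^{1-o(1)}$ responses are necessary and sufficient for vanishing loss (Theorem 3).
- **Independent stragglers.** For the same functions, no encoder improves the error exponent of replication (Theorem 4).

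Several ingredients come from elsewhere. Combining a local code with an expander is classical [10], and expanders are used in approximate gradient coding [11]. Our local code is analyzed by Mendelson's small-ball method [12]. Its logarithmic reach resembles that of stable extrapolation of analytic functions [13]. Lemma 2 is a form of an inequality of Vybíral [14], and Lemmas 3 and 5 are in the spirit of the Turán and Markov inequalities for exponential sums [16]. The main new step in the converse is a multiscale interpolation argument whose cost depends on $N/K$ rather than on $N$.

Section II sets up the model and Section III collects tools. Sections IV and V state the results for the two straggler settings, and Section VI proves them. Section VII lists open problems. Auxiliary statements are proved in the Appendix.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. Norms of vectors and tensors are Euclidean, and logarithms are natural. Throughout, $N\ge K$, $0\le S<N$, and
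$$\rho=N/K,\qquad \delta=S/N,\qquad \theta=1-\delta .$$

## II. Problem Formulation

A master holds $\mathbf x_1,\dots,\mathbf x_K\in\mathbb S^{d-1}$ and wants the values of a function $f:\mathbb S^{d-1}\to\mathbb R^m$ at these points. Each of the $N$ workers evaluates $f$ once. We work in high dimension, $d\ge N+K$.

### A. Isotropic Tasks

**Definition 1.** An *isotropic task* is a random function $f$ such that
$$\mathbb E\langle f(\mathbf x),f(\mathbf y)\rangle=\sum_{j\ge0}a_j\langle \mathbf x,\mathbf y\rangle^j$$
for a summable sequence $a_j\ge0$, called its *spectrum*. We scale $f$ so that $\sum_{j\ge1}a_j\le1$. The task is *Gaussian* if its coordinates are i.i.d. centered Gaussian processes.

**Example 1 (Random first layer, arbitrary batch).** Let $g:\mathbb R^r\to\mathbb R^m$ be square-integrable under the standard Gaussian measure. Let $\mathbf W\in\mathbb R^{r\times d}$ have i.i.d. standard Gaussian entries. By Mehler's formula, $f(\mathbf x)=g(\mathbf W\mathbf x)$ is isotropic, and $a_j$ is the squared norm of the degree-$j$ Hermite component of $g$ (see, e.g., [15]).

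**Example 2 (Fixed function, random data).** In Example 1, take an orthonormal batch. Then the vectors $\mathbf W\mathbf x_k$ are i.i.d. standard Gaussian inputs to the fixed function $g$. A unit vector $\widetilde{\mathbf x}$ corresponds to the coded input $\mathbf W\widetilde{\mathbf x}$. This is a fixed linear combination of the data and of auxiliary Gaussian samples, normalized to have the law of the data. If $g$ is positively homogeneous, as a bias-free ReLU network is, the normalization can be absorbed by the decoder. The model then contains all linear schemes, including BACC and the spline scheme of [1].

### B. Schemes and Loss

A scheme has three stages.

1. *Encoding:* The master maps the batch to $\widetilde{\mathbf x}_1,\dots,\widetilde{\mathbf x}_N\in\mathbb S^{d-1}$. The map is arbitrary. It may depend on the spectrum, but not on the realization of $f$.
2. *Computation:* The workers in a set $\mathcal F\subseteq[N]$ return $f(\widetilde{\mathbf x}_n)$.
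3. *Decoding:* The master outputs $\widehat f_k=\sum_{n\in\mathcal F}w_{kn}f(\widetilde{\mathbf x}_n)$. The real weights may depend on the spectrum, on $\mathcal F$, and on the vectors $\mathbf x_k$ and $\widetilde{\mathbf x}_n$.

The loss is $\mathcal L=\frac1K\sum_k\mathbb E\|\widehat f_k-f(\mathbf x_k)\|^2$. The optimal losses in the two settings of [1] are
$$J_{\rm wc}=\sup_{\rm batch}\ \inf_{\rm enc}\ \max_{|\mathcal F|\ge N-S}\ \inf_{\rm dec}\mathcal L,\qquad
J_{\rm p}=\sup_{\rm batch}\ \inf_{\rm enc}\ \mathbb E_{\mathcal F}\inf_{\rm dec}\mathcal L .$$
In $J_{\rm p}$, each worker straggles independently with probability $p\in(0,1)$.

Our upper bounds hold for every batch and our lower bounds hold for orthonormal batches, so all results apply to both examples. In Example 1, worst-case stragglers may depend on everything except $\mathbf W$, including any randomness of the encoder. In Example 2, they may depend on the code but not on the samples.

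**Remark 1 (Averaging is necessary).** For an orthonormal batch the caps $\{\mathbf x:\langle\mathbf x,\mathbf x_k\rangle>3/4\}$ are disjoint. The stragglers can therefore empty the caps of a set $\mathcal I$ of $\lfloor\delta K\rfloor$ inputs. The two ReLU networks $\pm\sum_{k\in\mathcal I}\max\{\langle\mathbf x,\mathbf x_k\rangle-3/4,0\}$ then give identical responses. One of them has loss at least $\lfloor\delta K\rfloor/(16K)$, whatever the redundancy. A worst-case obstruction is also noted in [8].

## III. Preliminaries

Let $\mathcal P_j$ be the space of symmetric tensors of order $j$. We identify $P\in\mathcal P_j$ with the homogeneous polynomial $P(\mathbf y)=\langle P,\mathbf y^{\otimes j}\rangle$. A product of polynomials is a symmetrized tensor product, so $\|PQ\|\le\|P\|\|Q\|$. Expanding the square gives
$$\mathbb E\|\widehat f_k-f(\mathbf x_k)\|^2=\sum_{j\ge0}a_j\Big\|\mathbf x_k^{\otimes j}-\sum_{n\in\mathcal F}w_{kn}\widetilde{\mathbf x}_n^{\otimes j}\Big\|^2. \tag{1}$$
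We call the squared norm in (1) the *error in degree $j$*.

**Remark 2 (Nonlinear decoders).** By (1), $J_{\rm wc}$ and $J_{\rm p}$ depend on the task only through its spectrum. For a Gaussian task, the best measurable decoder is the conditional mean, which is linear. Thus these quantities are also the minimax losses over *all* decoders, for the class of tasks with a given spectrum.

For $D>0$, let $T(D)=\sum_{j\ge D}a_j$. For a parity $\iota\in\{0,1\}$, let $T_\iota(D)$ be the same sum restricted to $j\equiv\iota \pmod 2$.

**Definition 2.** For $A\ge2$, a task is *$A$-rough* if, for some parity $\iota$, we have $T_\iota(D)\ge D^{-A}$ for all $D\ge2$. It is *rough* if it is $A$-rough for some $A$. It has *order* $\alpha>0$ if $T(D)=\mathcal O(D^{-\alpha})$ and $T_\iota(D)=\Omega(D^{-\alpha})$ for some $\iota$.

Every task of finite order is rough. The next proposition is proved in the Appendix.

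**Proposition 1.** In Examples 1 and 2, if $g$ is a non-affine ReLU network of any depth and width, the task has order $3/2$. If $g$ is constant on the cells of a finite hyperplane arrangement and is not almost everywhere constant, the task has order $1/2$.

The second case covers the one-hot decision of a ReLU classifier. We also use three standard facts.

- **(F1) Expanders.** There is an absolute constant $\Delta\ge2$ such that every set $[K]$ carries a $\Delta$-regular multigraph, with loops allowed, whose normalized adjacency matrix has norm at most $1/2$ on vectors with zero sum. A fixed power of the graphs in [17, Sec. 2] has this property.
- **(F2) Remez and Bernstein inequalities [16].** Let $Q$ be a real polynomial of degree at most $M$, and let $E\subseteq[-1,1]$ have measure $|E|>0$. Then $\sup_{[-1,1]}|Q|\le(8/|E|)^M\sup_E|Q|$. Each coefficient of $Q$ has modulus at most $(1+\sqrt2)^M\sup_{[-1,1]}|Q|$.
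- **(F3) Symmetrization and contraction [18].** Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space with $\|Z\|\le R$, and let $\phi$ be $L$-Lipschitz. Then
$$\mathbb E\sup_{\|h\|\le1}\Big[\frac1n\sum_i\phi(\langle h,Z_i\rangle)-\mathbb E\phi(\langle h,Z\rangle)\Big]\le \frac{2LR}{\sqrt n}.$$

## IV. Worst-Case Straggler Setting

Replication has zero loss if $S<\lfloor\rho\rfloor$. For $S\ge\rho$, the stragglers can remove every copy of $\lfloor\delta K\rfloor$ inputs. The loss of replication on an orthonormal batch is then $\Theta(\delta)$ for a non-constant task, however large $\rho$ is.

### A. Code Design

We place the inputs on the vertices of an expander and attach a block of workers to each vertex. A block mixes the nearby inputs, with amplitudes that decay geometrically in the distance. A block that keeps enough workers recovers about $(\log\rho)/(\ell+1)$ degrees of each input at distance $\ell$. By expansion, few inputs are far from all such blocks.

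Put $\gamma=\theta/160$ and $\eta=\gamma^4$. If $\rho<2\gamma^{-10}$, we simply make $\lfloor\rho\rfloor$ copies of each input. Otherwise set
$$n=\lfloor\rho\rfloor-\lceil\theta\rho/8\rceil,\qquad M=\Big\lfloor\frac{\log n}{10\log(1/\gamma)}\Big\rfloor .$$
Since $\theta\rho\ge16$, we have $n\ge(1-\theta/4)\rho$. It follows that $M\ge1$ and $\rho^{1/40}\le\gamma^{-M}\le n^{1/10}$. In both cases, leftover workers receive $\mathbf x_1$.

**1) Encoder Design.** Take the graph in (F1) and label the edges at each vertex by $[\Delta]$. Let $\mathcal W$ be the set of words over $[\Delta]$ whose length $\ell\ge0$ satisfies $(2\Delta)^\ell\le\rho$. Let $k(b,\omega)$ be the endpoint of the walk $\omega$ started at the vertex $b$. For a word of length $\ell$, put $r_\omega=(2\Delta)^{-(\ell+1)/2}$, so that $\sum_\omega r_\omega^2\le1$. Define
$$\mathbf U_b:\mathbb R^{\mathcal W}\to\mathbb R^d,\qquad \mathbf U_b\mathbf e_\omega=r_\omega\mathbf x_{k(b,\omega)}.$$
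This map has operator norm at most one.

The *design points* $\mathbf q_1,\dots,\mathbf q_n\in\mathbb R^{\mathcal W}$ are independent copies of
$$\mathbf q=\eta\, s\,(r_\omega t_\omega)_{\omega\in\mathcal W},$$
where $s$ and the $t_\omega$ are independent and uniform on $[-1,1]$. They are drawn once, made public, and shared by all blocks. In block $b$, a group of $\lceil\theta\rho/8\rceil$ workers receives $\mathbf x_b$. The other $n$ workers, called *coded*, receive
$$\widetilde{\mathbf x}_{b,i}=\mathbf U_b\mathbf q_i+\sqrt{1-\|\mathbf U_b\mathbf q_i\|^2}\;\mathbf z_{b,i},\qquad i\in[n]. \tag{2}$$
Here $\mathbf z_{b,1},\dots,\mathbf z_{b,n}$ are orthonormal and orthogonal to the range of $\mathbf U_b$.

**2) Decoder Design.** A block is *good* if at least $\theta n/4$ of its coded workers respond. Let $D_\ell$ be the largest integer $D\ge0$ such that
$$\big(\eta^{-1}(2\Delta)^{\ell+1}\big)^D\le\gamma^{-M/2}. \tag{3}$$
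The master decodes input $k$ by the first of these rules that applies.

(a) If a copy of $\mathbf x_k$ has been evaluated, it returns that value.

(b) If $k=k(b,\omega)$ for a good block $b$ and some $\omega\in\mathcal W$, it takes such a pair with the smallest word length $\ell$. Let $\mathcal A\subseteq[n]$ index the responding coded workers of $b$. It computes
$$\mathbf w=(\mathbf I+\mathbf G)^{-1}\mathbf c,\qquad G_{ii'}=\frac1{1-\langle\mathbf q_i,\mathbf q_{i'}\rangle},\qquad c_i=\sum_{j=0}^{D_\ell}\Big(\frac{q_{i,\omega}}{r_\omega}\Big)^j, \tag{4}$$
for $i,i'\in\mathcal A$. It returns $\sum_iw_if(\widetilde{\mathbf x}_{b,i})/\sum_iw_i$.

(c) Otherwise it returns the response of the worker with the smallest index in $\mathcal F$.

**Theorem 1 (Achievability).** There are absolute constants $c,C>0$ such that, with probability at least $0.7$ over the design points, the following holds. For every isotropic task, every batch and every $\mathcal F$ with $|\mathcal F|\ge N-S$, the scheme has loss
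$$\mathcal L\le\sum_{j\ge1}a_j\min\big\{4,\ C\,\delta\,\theta^{-5}\rho^{-c/j}\big\}. \tag{5}$$

By dominated convergence, the right side of (5) tends to zero as $\rho\to\infty$, for every task and every fixed $\delta<1$. It involves neither $K$ nor $d$.

### B. Computational Analysis

Each coded input combines at most $2\rho$ inputs, so Theorem 1 needs only $d\ge3\rho$. Each estimate combines at most $\rho$ responses, with weights obtained from a linear system of size at most $\rho$. At fixed redundancy, the master therefore performs $\mathcal O(K(d+m))$ operations. The proof also shows that every decoding vector has norm at most one, so independent noise in the responses is not amplified.

### C. Asymptotic Analysis

For a polynomial task, interpolation handles degrees proportional to $\rho$, while (5) protects only degrees of order $\log\rho$. The next theorem shows that for rough tasks the logarithm cannot be improved.

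**Theorem 2 (Converse).** Let $A\ge2$ and $\kappa>1$. There are $c',C'>0$, depending only on $A$ and $\kappa$, such that every task that is $A$-rough with parity $\iota$ satisfies
$$J_{\rm wc}\ge c'\,\frac SN\;T_\iota\big(C'\log 2\rho\big)\qquad\text{whenever } S\ge\kappa N/K .$$

**Corollary 1 (Optimal rates).** Fix $\kappa>1$ and $\delta_0<1$. For a task of order $\alpha$, uniformly over $\kappa N/K\le S\le\delta_0N$,
$$J_{\rm wc}=\Theta\Big(\frac SN\log^{-\alpha}\frac{2N}K\Big).$$
In particular, this holds with $\alpha=3/2$ for every non-affine ReLU network, and with $\alpha=1/2$ for every classifier as in Proposition 1. The supremum of $J_{\rm wc}$ over all $1$-Lipschitz $g:\mathbb R^r\to\mathbb R$, with $r\ge2$, obeys the same formula with $\alpha=1$ and constants independent of $r$.

We now turn to the regime of [1], in which the batch size is fixed.

**Theorem 3 (Recovery threshold).** Fix $K\ge2$ and a rough task, and let $S=S(N)$. As $N\to\infty$,
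$$J_{\rm wc}\to0\quad\Longleftrightarrow\quad\frac{\log(N-S)}{\log N}\to1 .$$
The condition is sufficient for every isotropic task.

For instance, any $N/\log N$ responses suffice, while no scheme works from every set of $N^{0.99}$ responses.

**Remark 3 (Modified models).** The converses assume that the workers run $f$ itself. In Example 2, suppose they could instead evaluate the Hermite truncation of $g$ at degree $D=\lfloor(N-S-1)/(K-1)\rfloor$. LCC would then attain loss $T(D+1)$ in exact arithmetic, which is $\mathcal O(\rho^{-3/2})$ for a ReLU network at fixed $\delta$. Keeping the model unchanged therefore costs exponentially more redundancy.

## V. Probabilistic Straggler Setting

Independent stragglers rarely remove all copies of an input. In this setting the advantage of coding disappears at the exponential scale.

**Theorem 4 (Optimal exponent).** For every rough task and every $p\in(0,1)$,
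$$J_{\rm p}=p^{(1+o(1))N/K}\qquad\text{as }N/K\to\infty,$$
uniformly in $K$. Replication attains this exponent.

## VI. Proofs of the Main Results

### A. Proof of Theorem 1

Let $\mathcal H=\bigoplus_{j\ge0}\mathcal P_j$, with tensors over $\mathbb R^{\mathcal W}$. For $\|\mathbf q\|<1$ put $\Phi(\mathbf q)=(\mathbf q^{\otimes j})_{j\ge0}$. For a word $\omega$ of length $\ell$, let $\Lambda_\omega\in\mathcal H$ have components $(\mathbf e_\omega/r_\omega)^{\otimes j}$ for $j\le D_\ell$, and zero otherwise.

**Lemma 1.** With probability at least $0.7$, for all $\omega\in\mathcal W$ and all $\mathcal A\subseteq[n]$ with $|\mathcal A|\ge\theta n/4$, the weights (4) satisfy
$$\Big\|\Lambda_\omega-\sum_{i\in\mathcal A}w_i\Phi(\mathbf q_i)\Big\|^2+\|\mathbf w\|^2\le\varepsilon^2,\qquad\varepsilon:=2\gamma^{M/2}<\tfrac16 .$$

Suppose first that $\rho\ge2\gamma^{-10}$, and fix design points as in Lemma 1.

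*Error for one input.* Under each rule the final weights sum to one, so the error in degree $0$ vanishes. Rule (a) has no error, and rule (c) has error at most $4$ in every degree.

For rule (b), put $v_j=\sum_iw_i\widetilde{\mathbf x}_{b,i}^{\otimes j}$. For $j\ge1$ and $\chi\in\{0,1\}$, the orthogonality in (2) gives
$$\|\chi\,\mathbf x_k^{\otimes j}-v_j\|^2=\Big\|\mathbf U_b^{\otimes j}\Big(\chi\,(\mathbf e_\omega/r_\omega)^{\otimes j}-\sum_iw_i\mathbf q_i^{\otimes j}\Big)\Big\|^2+\sum_iw_i^2\big(1-\|\mathbf U_b\mathbf q_i\|^{2j}\big).$$
By Lemma 1, $\|\mathbf x_k^{\otimes j}-v_j\|\le\varepsilon$ for $j\le D_\ell$, and $\|v_j\|\le\varepsilon$ for $j>D_\ell$. The degree-zero component gives $|\sum_iw_i-1|\le\varepsilon$. After normalizing the weights, the error is at most $25\gamma^M$ in degrees $j\le D_\ell$, and at most $2$ in every degree.

*Counting inputs.* Rule (a) fails only if $\theta\rho/8$ or more copies are lost. This happens for at most a fraction $8\delta/\theta$ of the inputs.

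Let $\mu$ be the fraction of good blocks. At most $\theta N/4$ workers are not coded, so at least $3\theta Kn/4$ coded workers respond. This number is also at most $(\mu+\theta/4)Kn$, so $\mu\ge\theta/2$. A block that is not good contains more than $3n/4\ge\rho/2$ stragglers, so $1-\mu\le2\delta$.

Let $\mathcal U_\ell$ be the set of vertices that no walk of length $\ell$ from a good block reaches. Apply the $\ell$-th power of the normalized adjacency matrix to $\mathbf 1_{\rm good}-\mu\mathbf 1$. The result equals $-\mu$ on $\mathcal U_\ell$. By (F1), $\mu^2|\mathcal U_\ell|\le4^{-\ell}\mu(1-\mu)K$, and hence
$$|\mathcal U_\ell|/K\le4^{1-\ell}\,\delta/\theta. \tag{6}$$

*Averaging.* Fix $j\ge1$. Put $R=\eta\gamma^{-M/(2j)}$ and $c_1=\log4/\log(2\Delta)\le1$. Then $\gamma^4\rho^{1/(80j)}\le R\le\rho$. By (3), $D_\ell\ge j$ exactly when $(2\Delta)^{\ell+1}\le R$.

Call an input *unprotected* if it is decoded neither by rule (a) nor by rule (b) with $D_\ell\ge j$. We claim that the unprotected fraction is at most $64(\delta/\theta)R^{-c_1}$. If $R<2\Delta$, this follows from the bound $8\delta/\theta$. Otherwise take the largest $\ell$ with $(2\Delta)^{\ell+1}\le R$. Every unprotected input lies in $\mathcal U_\ell$, and $4^{-\ell}\le16R^{-c_1}$, so (6) proves the claim.

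The average error in degree $j$ is therefore at most
$$\frac{8\delta}\theta\cdot25\rho^{-1/40}+4\cdot\frac{64\delta}\theta\,\gamma^{-4}\rho^{-c_1/(80j)}\le C\delta\theta^{-5}\rho^{-c/j},\qquad c=\frac{c_1}{80}.$$
It is also at most $4$, and (1) gives (5).

If $\rho<2\gamma^{-10}$, only rules (a) and (c) are used, and at most a fraction $2\delta$ of the inputs lose all their copies. The average error in each positive degree is at most $\min\{4,8\delta\}$. Since $\rho^{-c/j}\ge\gamma/2$, (5) holds in this case too. ∎

### B. Proof of Theorem 2

We first study a single input $\mathbf e\in\mathbb S^{d-1}$. Let $t(\mathbf y)=\langle\mathbf y,\mathbf e\rangle$. Let $\mathcal Y$ be the finite set of coded inputs of the responding workers, with repeated points merged. For weights $w_{\mathbf y}$, put
$$v_j=\sum_{\mathbf y\in\mathcal Y}w_{\mathbf y}\mathbf y^{\otimes j},\qquad\mathcal E=\sum_ja_j\|\mathbf e^{\otimes j}-v_j\|^2 .$$
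By (1), $\mathcal E$ is the loss at $\mathbf e$.

The weights may be arbitrarily large, but roughness controls some of the tensors $v_j$. Suppose that the task is $A$-rough and $\mathcal E\le1$. Since $T_\iota(L)\ge L^{-A}$, some $j\ge L$ of parity $\iota$ has $\|\mathbf e^{\otimes j}-v_j\|^2\le L^A$. Thus
$$\text{for every } L\ge2 \text{ there is } j\ge L \text{ with } j\equiv\iota \text{ and } \|v_j\|\le L^A. \tag{7}$$

Our plan is to write $t^D$, on $\mathcal Y$, as a sum of polynomials of these degrees with very small norms. This needs two lemmas.

**Lemma 2.** For any $n\ge1$ unit vectors and any even $L\ge0$, some $P\in\mathcal P_L$ with $\|P\|\le\sqrt n$ equals $1$ at all of them.

Every $P\in\mathcal P_L$ is an orthogonal sum $\sum_it^iQ_i$, where $Q_i$ is a homogeneous polynomial of degree $L-i$ on $\mathbf e^\perp$, and $\|t^iQ_i\|^2=\binom Li^{-1}\|Q_i\|^2$. Let $\Pi_\beta$ be the projection onto the terms with $i\le\beta L$. Multiplication by $t^D$ scales the squared norm of the $i$-th term by $\prod_{l=1}^D\frac{i+l}{L+l}$. Hence
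$$\|t^DP\|\le(\beta+D/L)^{D/2}\|P\|+\|P-\Pi_\beta P\|. \tag{8}$$

**Lemma 3.** Let $L\ge3$, $n\ge1$, $\epsilon L\ge n+1$ and $[\beta-\epsilon,\beta+\epsilon]\subseteq[1/L,1-1/L]$. Put $\zeta=L^{3n}e^{-\epsilon^2L}$. Let $v$ be a linear combination of at most $n$ tensors $\mathbf y^{\otimes L}$ with $\|\mathbf y\|=1$.

1. If all these $\mathbf y$ satisfy $t(\mathbf y)^2\le\beta-\epsilon$, then $\|v-\Pi_\beta v\|\le\zeta\|v\|$.
2. If all these $\mathbf y$ satisfy $t(\mathbf y)^2\ge\beta+\epsilon$, then $\|\Pi_\beta v\|\le\zeta\|v\|$.

The following bound is the core of the converse. It does not depend on $|\mathcal Y|$.

**Lemma 4.** Let the task be $A$-rough with parity $\iota$, and let $\sigma\in(0,1)$ and $B_*\ge2$. Suppose that $t^2\le\sigma$ on $\mathcal Y$ and $\sum_{\mathbf y\in\mathcal Y}t(\mathbf y)^2\le B_*$. Then all weights satisfy $\mathcal E\ge\frac14T_\iota(C_0\log B_*)$, where $C_0$ depends only on $A$ and $\sigma$.

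*Proof.* We may assume $\mathcal E\le1$, so (7) holds. Fix $D\ge C_0\log B_*$ with $D\equiv\iota$. It suffices to prove
$$\Big|\sum_{\mathbf y}w_{\mathbf y}t(\mathbf y)^D\Big|\le\frac12, \tag{9}$$
because then $\|\mathbf e^{\otimes D}-v_D\|\ge\langle\mathbf e^{\otimes D}-v_D,\mathbf e^{\otimes D}\rangle\ge1/2$.

*Step 1: scales.* Put $\bar\sigma=(3+\sigma)/4$. Define $B$ by $\bar\sigma^{D/2}=B^{-2(9A+3)}$, and let $B_i=B^{2^i}$ for $i\ge0$. If $C_0$ is large, then $B\ge B_*$, and both $B$ and $D$ exceed any given constant depending on $A$ and $\sigma$. We use this freely, together with $D=\mathcal O(\log B)$.

For $i\ge1$, at most $B_i^2$ points have $t^2\ge1/B_i$. So there is $\beta_i$ such that the interval $(\beta_i-B_i^{-4},\beta_i+B_i^{-4})$ lies in $[1/B_i,2/B_i]$ and contains no value of $t^2$ on $\mathcal Y$. Put $\beta_0=(1+\sigma)/2$. The corresponding interval for $i=0$ also contains no such value. Let
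$$\mathcal Y_i=\{\mathbf y\in\mathcal Y:t(\mathbf y)^2>\beta_i\}.$$
These sets increase, $\mathcal Y_0=\emptyset$, and $|\mathcal Y_i|\le B_i^2$.

By (7), for $i\ge1$ there are $j_i\ge B_i^9$ with $j_i\equiv\iota$ and $\|v_{j_i}\|\le B_i^{9A}$. Replacing $j_i$ by $\max_{l\le i}j_l$ keeps these properties. The numbers $L_i=j_i-D$ are then even, nondecreasing, and at least $B_i^8$.

*Step 2: interpolation.* We construct $P_i\in\mathcal P_{L_i}$ such that
$$P_1+\dots+P_i=1\ \text{ on }\mathcal Y_i,\qquad 1+\sum_{l\le i}\|P_l\|\le B_{i+1}-1 .$$
Both statements are trivial for $i=0$. Given $P_1,\dots,P_{i-1}$, multiply each term of $1-\sum_{l<i}P_l$ by a polynomial from Lemma 2 to raise its degree to $L_i$. The result agrees with $1-\sum_{l<i}P_l$ on $\mathcal Y_i$ and has norm at most $B_i(B_i-1)$. Let $P_i$ be its orthogonal projection onto the span of $\{\mathbf y^{\otimes L_i}:\mathbf y\in\mathcal Y_i\}$. Projection preserves the values on $\mathcal Y_i$, so the induction continues. In particular, $\|P_i\|\le B_i^2$ and $P_i$ vanishes on $\mathcal Y_{i-1}$.

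*Step 3: $t^DP_i$ is small.* Write $P_i=u+u'$, where $u$ and $u'$ are combinations of the tensors $\mathbf y^{\otimes L_i}$ over $\mathcal Y_i\setminus\mathcal Y_{i-1}$ and over $\mathcal Y_{i-1}$, respectively. Apply Lemma 3 with
$$L=L_i,\qquad\beta=\beta_{i-1},\qquad\epsilon=B_{i-1}^{-4}\ge L^{-1/4},\qquad n=\lfloor B_i^2\rfloor\le L^{1/4}.$$
Then $\zeta\le\exp(3L^{1/4}\log L-L^{1/2})\le e^{-B_i}$. Splitting the inner product with $\Pi_\beta$ gives $|\langle u,u'\rangle|\le2\zeta\|u\|\|u'\|$.

Since $P_i$ vanishes on $\mathcal Y_{i-1}$, we have $\langle P_i,u'\rangle=0$. Therefore $\|u'\|\le2\zeta\|u\|$ and $\|u\|\le2\|P_i\|$. It follows that $\|P_i-\Pi_\beta P_i\|\le6\zeta\|P_i\|$. By (8),
$$\|t^DP_i\|\le\big[(\beta_{i-1}+D/L_i)^{D/2}+6e^{-B_i}\big]B_i^2 .$$
For $i=1$ the base $\beta_{i-1}+D/L_i$ is at most $\bar\sigma$. For $i\ge2$ it is at most $3/B_{i-1}\le B_i^{-1/4}$. In both cases its $(D/2)$-th power is at most $B_i^{-9A-3}$. Hence $\|t^DP_i\|\le2B_i^{-9A-1}$.

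*Step 4: summation.* For some finite $I$, the set $\mathcal Y_I$ contains every point of $\mathcal Y$ with $t\ne0$. Then $t^D=\sum_{i\le I}t^DP_i$ on all of $\mathcal Y$, and
$$\Big|\sum_{\mathbf y}w_{\mathbf y}t(\mathbf y)^D\Big|=\Big|\sum_{i\le I}\langle v_{j_i},t^DP_i\rangle\Big|\le\sum_{i\ge1}\frac2{B_i}\le\frac12 .$$
This proves (9). ∎

We now prove the theorem. Take an orthonormal batch and any coded inputs. By Bessel's inequality, $\sum_k\sum_n\langle\widetilde{\mathbf x}_n,\mathbf x_k\rangle^2\le N$. Call $k$ *exposed* if $\sum_n\langle\widetilde{\mathbf x}_n,\mathbf x_k\rangle^2\le\sqrt\kappa\,\rho$. At least $(1-\kappa^{-1/2})K$ inputs are exposed.

For an exposed $k$, the set
$$\mathcal N_k=\{n:\langle\widetilde{\mathbf x}_n,\mathbf x_k\rangle^2>\kappa^{-1/2}\}$$
has at most $\kappa\rho$ elements. Lemma 4, with $\sigma=\kappa^{-1/2}$ and $B_*=2\sqrt\kappa\rho$, gives
$$\mathcal F\cap\mathcal N_k=\emptyset\quad\Longrightarrow\quad\mathbb E\|\widehat f_k-f(\mathbf x_k)\|^2\ge\tfrac14T_\iota(C'\log2\rho). \tag{10}$$
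We may take $C'\ge12$. The stragglers can cover $\mathcal N_k$ for $\lfloor S/(\kappa\rho)\rfloor\ge\delta K/(2\kappa)$ exposed inputs, or for all of them if there are fewer. Averaging (10) over $k$ completes the proof. ∎

### C. Proof of Corollary 1

For $b>0$ and a task with $T(D)=\mathcal O(D^{-\alpha})$,
$$\sum_{j\ge1}a_je^{-b/j}=\int_0^\infty e^{-u}\,T(b/u)\,du=\mathcal O(b^{-\alpha}).$$
Take $b=c\log2\rho$ and use $\rho^{-c/j}\le2e^{-b/j}$ in (5). This gives the upper bound, and Theorem 2 gives the lower bound.

A $1$-Lipschitz $g$ satisfies $\sum_jja_j=\mathbb E\|\nabla g\|^2\le1$. Hence $T(D)\le1/D$, and the upper bound holds with $\alpha=1$. For the lower bound, take
$$g(\mathbf z)=\tfrac1{\sqrt2}\big(\lambda^{-1}\cos\lambda z_1+|z_2|\big),$$
which is even and $1$-Lipschitz. The spectra of its two terms add in positive degrees. By Proposition 1, the second term makes $g$ $A$-rough with $A$ independent of $\lambda$. The function $\cos\lambda z_1$ has spectrum $e^{-\lambda^2}\lambda^{2j}/j!$ on even $j$.

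Let $D=C'\log2\rho\ge8$ and $\lambda^2=2D$. A Poisson variable with mean $2D$ is even with probability at least $1/2$, and is below $D$ with probability at most $2/D$. So $T_0(D)\ge1/(16D)$, and Theorem 2 applies. ∎

### D. Proof of Theorem 3

If $\theta=N^{-o(1)}$, every term of (5) tends to zero. Dominated convergence gives sufficiency. For necessity we keep the notation of Section VI-B and use one more lemma.

**Lemma 5.** Let $N\ge2$, $|\mathcal Y|\le2N$ and $0<\nu\le1$. Suppose that $|t^2-s_0|\le N^{-\nu}$ on $\mathcal Y$, and that $\|v_j\|\le\sqrt{2N}(j+2)^A$ for all $j$. Then, for $\iota\in\{0,1\}$ and all integers $q\ge0$,
$$m_q:=\sum_{\mathbf y}w_{\mathbf y}\,t(\mathbf y)^\iota\big(t(\mathbf y)^2-s_0\big)^q\quad\text{satisfies}\quad|m_q|\le N^{C_2}(9N^{-\nu})^q,$$
where $C_2$ depends only on $A$.

Suppose that $J_{\rm wc}\to0$, while $N-S\le N^{1-\nu}$ along a subsequence for some $\nu\in(0,1]$. Take an orthonormal batch and encoders whose worst-case loss tends to zero.

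For one choice of $\mathbf e\in\{\mathbf x_1,\mathbf x_2\}$, at least $N/2$ workers have $t^2\le1/2$. Divide $[0,1/2]$ into $\lfloor N^\nu/2\rfloor$ equal intervals. One of them contains the values of $t^2$ for at least $N^{1-\nu}$ workers. Let only these workers respond. If $s_0\in(0,1/2)$ is the midpoint of that interval, then $|t^2-s_0|\le N^{-\nu}$ on $\mathcal Y$ for large $N$. Since $K$ is fixed, there are weights with $\mathcal E\to0$.

For $j\le j'$ of equal parity, Lemma 2 gives a polynomial $P$ with $\|P\|\le\sqrt N$ and $\langle v_j,Q\rangle=\langle v_{j'},PQ\rangle$ for all $Q\in\mathcal P_j$. Thus $\|v_j\|\le\sqrt N\|v_{j'}\|$. With (7), this yields $\|v_j\|\le\sqrt N(j+2)^A$ for every $j\equiv\iota$.

Replace each weighted point $(\mathbf y,w)$ by $(\mathbf y,w/2)$ and $(-\mathbf y,(-1)^\iota w/2)$. This preserves $v_j$ for $j\equiv\iota$ and makes the other $v_j$ zero. By Lemma 5, there is a constant $D\ge1$ such that $m_q\to0$ for each fixed $q\ge D$.

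If $a_{\iota+2l}>0$, then $\mathcal E\to0$ forces $\sum_{\mathbf y}w_{\mathbf y}t(\mathbf y)^{\iota+2l}\to1$. Expanding $t^{2l}$ in powers of $t^2-s_0$, we obtain
$$s_0^{\,l}\,Q_N(l)\to1,\qquad Q_N(l):=\sum_{q<D}\binom lq s_0^{-q}m_q .$$
Here $Q_N$ is a polynomial of degree less than $D$. By roughness, we can fix such indices $l_0<\dots<l_D$ with $D\,l_D^D\,2^{-(l_D-l_{D-1})}\le1/2$. Lagrange interpolation gives $Q_N(l_D)=\sum_{i<D}\lambda_iQ_N(l_i)$ with $|\lambda_i|\le l_D^D$. Therefore
$$1+o(1)=s_0^{\,l_D}Q_N(l_D)=\sum_{i<D}\lambda_i\,s_0^{\,l_D-l_i}\,(1+o(1))\le\tfrac12+o(1),$$
which is a contradiction. ∎

### E. Proof of Theorem 4

Make $\lfloor\rho\rfloor$ copies of each input, and output zero when all copies are lost. This gives $J_{\rm p}\le(a_0+1)p^{\lfloor\rho\rfloor}$.

Conversely, fix $\kappa>1$ and an orthonormal batch. For an exposed input $k$, all workers in $\mathcal N_k$ straggle with probability at least $p^{\kappa\rho}$. By (10),
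$$J_{\rm p}\ge\tfrac14(1-\kappa^{-1/2})\,p^{\kappa\rho}\,(C'\log2\rho)^{-A}.$$
Take logarithms and divide by $\rho$. Letting $\rho\to\infty$ and then $\kappa\to1$ proves the theorem. ∎

## VII. Conclusion and Future Directions

For non-smooth isotropic tasks, the value of coding depends on the straggler model. Against worst-case stragglers it removes the error floor of replication, and for a task of order $\alpha$ the best possible gain is $\Theta(\log^\alpha(N/K))$. Against independent stragglers it does not improve the exponent. Three questions remain open.

- **Constants.** Our constants are far too large for practical use. We have not determined the leading constant in Corollary 1, or the loss when $S$ is only $(1+o(1))N/K$.
- **Smooth tasks.** Theorem 1 covers networks with analytic activations, but their spectra need not be rough. Their optimal rate in this model is unknown.
- **Cheap surrogates.** Remark 3 shows a large gain from changing the function that the workers run. It is open whether this gain is available at the evaluation cost of the original network.

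## Appendix: Proofs of the Auxiliary Results

### A. Proof of Proposition 1

Let $\psi$ be constant on the cells of a finite hyperplane arrangement and not almost everywhere constant. Let $(b_j)$ be its spectrum. For $D\ge1$ and independent standard Gaussian vectors $G,G'$, put
$$Z_\pm=\sqrt{1-1/(2D)}\,G\pm\sqrt{1/(2D)}\,G'.$$
These vectors have correlation $1-1/D$. A fixed hyperplane separates them with probability $\mathcal O(D^{-1/2})$. Some two cells with different values of $\psi$ share a facet, and $Z_+,Z_-$ fall into these two cells with probability $\Omega(D^{-1/2})$. By Mehler's formula,
$$\sum_jb_j\min\{1,j/D\}\asymp\sum_jb_j\big(1-(1-1/D)^j\big)=\tfrac12\mathbb E\|\psi(Z_+)-\psi(Z_-)\|^2\asymp D^{-1/2}.$$

Let $1\le R\le D$, and apply the upper estimate at $RD$ and at $D/R$. It shows that the indices outside $[D/R,RD]$ contribute $\mathcal O((RD)^{-1/2})$ to the left side. Taking $R$ to be a large constant and rescaling $D$, we get
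$$\sum_{j\ge D}b_j=\mathcal O(D^{-1/2}),\qquad\sum_{D\le j\le R^2D}b_j=\Omega(D^{-1/2}).$$

For a classifier, take $\psi=g$ to obtain $T(D)\asymp D^{-1/2}$. A non-affine ReLU network is continuous and piecewise affine. Take $\psi$ to be its Jacobian, whose spectrum is $b_j=(j+1)a_{j+1}$. This gives $T(D)\asymp D^{-3/2}$.

Finally, the even and odd parts of $g$ carry the even and odd parts of the spectrum. At least one of them satisfies the same hypothesis as $g$, which gives the lower bound on $T_\iota$. ∎

### B. Proof of Lemma 1

Let $Q$ have degree at most $M$ and a coefficient of modulus at least $b>0$. For $u$ uniform on $[-1,1]$,
$$\Pr\big(|Q(u)|<b\gamma^M\big)\le\theta/16. \tag{11}$$
Indeed, otherwise (F2) would bound every coefficient by $\big((1+\sqrt2)\cdot64\gamma/\theta\big)^Mb<b$.

For $h=(h_j)\in\mathcal H$, write $h(\mathbf q)=\langle h,\Phi(\mathbf q)\rangle$. Call $h$ *visible* if $\|h\|\le1$ and $(\eta r_\omega)^j|h_j(\mathbf e_\omega)|\ge\gamma^M$ for some $\omega$ and some $j\le M$.

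For such $h$, condition on all $t_{\omega'}$ with $\omega'\ne\omega$. Then $\sum_{l\le M}h_l(\mathbf q)$ is a polynomial in $(s,t_\omega)$ of degree at most $M$ in each variable. Its coefficient of $s^jt_\omega^j$ is $(\eta r_\omega)^jh_j(\mathbf e_\omega)$. Apply (11) first in $t_\omega$, to the coefficient of $s^j$, and then in $s$. With probability at least $1-\theta/8$, the polynomial has modulus at least $\gamma^{3M}$. Since $\|\mathbf q\|\le\eta$, the degrees above $M$ contribute at most $\eta^M=\gamma^{4M}$. Hence
$$\Pr\big(|h(\mathbf q)|<2\eta^M\big)\le\theta/8 .$$

Let $\phi$ equal $1$ on $[-\eta^M,\eta^M]$, vanish outside $(-2\eta^M,2\eta^M)$, and be linear in between. We have $\|\Phi(\mathbf q)\|\le\sqrt2$ and $\eta^M\sqrt n\ge1/\gamma$. So the supremum in (F3), which is nonnegative, has mean at most $3\gamma$. By Markov's inequality, it is at most $10\gamma=\theta/16$ with probability at least $0.7$.

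On this event, every visible $h$ satisfies $|h(\mathbf q_i)|\le\eta^M$ for at most $3\theta n/16$ indices. For every $\mathcal A$ with $|\mathcal A|\ge\theta n/4$, it follows that
$$\sum_{i\in\mathcal A}h(\mathbf q_i)^2\ge\theta n\eta^{2M}/16>1 .$$

The weights (4) solve the normal equations for the quantity in the lemma. Its minimum is the squared distance from $(\Lambda_\omega,0)$ to the subspace $\{(\sum_iw_i\Phi(\mathbf q_i),-\mathbf w)\}$ of $\mathcal H\oplus\mathbb R^{\mathcal A}$. The orthogonal complement of this subspace is $\{(h,(h(\mathbf q_i))_{i\in\mathcal A})\}$. The minimum therefore equals
$$\sup\Big\{\langle\Lambda_\omega,h\rangle^2:\ \|h\|^2+\sum_{i\in\mathcal A}h(\mathbf q_i)^2\le1\Big\}.$$
No $h$ in this set is visible. Since $D_\ell\le M$, (3) gives
$$|\langle\Lambda_\omega,h\rangle|\le\gamma^M\sum_{j\le D_\ell}(\eta r_\omega^2)^{-j}\le2\gamma^{M/2}. \qquad∎$$

### C. Proof of Lemma 2

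Let $\Pi$ be the orthogonal projection onto the span of the $n$ tensors $\mathbf y^{\otimes L/2}$. Put $P(\mathbf x)=\|\Pi\mathbf x^{\otimes L/2}\|^2$. This polynomial equals $1$ at the given points. As a tensor it is the symmetrization of $\Pi$, so $\|P\|^2\le\operatorname{rank}\Pi\le n$. ∎

### D. Proof of Lemma 3

We begin with an observation. Let $(u_i)$ be a sequence of at most $L+1$ vectors that is a sum of $n$ sequences. Suppose the $l$-th summand satisfies $u^{(l)}_{i+1}=H_lu^{(l)}_i$, where $H_1,\dots,H_n$ are commuting operators of norm at most one. If the first $n$ terms of $(u_i)$ have norm at most $\mu$, then all terms have norm at most $(3L)^{n-1}\mu$.

This is clear for $n=1$. For $n>1$, the sequence $u_{i+1}-H_nu_i$ is a sum of $n-1$ such sequences, and its first $n-1$ terms have norm at most $2\mu$. By induction, $\|u_i\|\le\mu+2L(3L)^{n-2}\mu\le(3L)^{n-1}\mu$.

Put $\beta'=\beta-\epsilon$ in case 1 and $\beta'=\beta+\epsilon$ in case 2. Write each point as $\mathbf y=\sqrt{\beta'}\,\tau_{\mathbf y}\mathbf e+\sqrt{1-\beta'}\,\mathbf z_{\mathbf y}$ with $\mathbf z_{\mathbf y}\perp\mathbf e$. For $v=\sum c_{\mathbf y}\mathbf y^{\otimes L}$, the term of degree $i$ in $t$ has squared norm $\pi_i\|u_i\|^2$, where
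$$\pi_i=\binom Li\beta'^{\,i}(1-\beta')^{L-i},\qquad u_i=\sum_{\mathbf y}c_{\mathbf y}\tau_{\mathbf y}^{\,i}\,\mathbf z_{\mathbf y}^{\otimes(L-i)} .$$

In case 1, $|\tau_{\mathbf y}|\le1\le\|\mathbf z_{\mathbf y}\|$. Each summand passes from $i$ to $i+1$ by contraction with the vector $\tau_{\mathbf y}\mathbf z_{\mathbf y}/\|\mathbf z_{\mathbf y}\|^2$. In case 2, $\|\mathbf z_{\mathbf y}\|\le1\le|\tau_{\mathbf y}|$. Each summand passes from $i$ to $i-1$ by multiplication with the linear form $\mathbf z_{\mathbf y}/\tau_{\mathbf y}$. In each case these operators on symmetric tensors commute and have norm at most one.

Start at a mode $i_0$ of $(\pi_i)$, so that $|i_0-\beta'L|\le1$ and $\pi_{i_0}\ge1/(L+1)$. Move upward in case 1 and downward in case 2. Consecutive values of $\pi_i$ differ by a factor of at most $L^2$. The first $n$ indices therefore have $\pi_i\ge L^{-2n}$, and hence $\|u_i\|\le L^n\|v\|$. By the observation, all later indices have $\|u_i\|\le L^{3n}\|v\|$.

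The indices we must control are $i>\beta L$ in case 1 and $i\le\beta L$ in case 2. By Hoeffding's inequality, their total $\pi$-mass is at most $e^{-2\epsilon^2L}$. This proves both bounds. ∎

### E. Proof of Lemma 5

Put $\lambda=N^4$ and $n=|\mathcal Y|$. Let $\varphi_{\mathbf y}\in L^2(\mathbb R^d)$ be the function $\mathbf u\mapsto e^{-\lambda\|\mathbf u-\mathbf y\|^2}$, scaled to unit norm. Then $\langle\varphi_{\mathbf y},\varphi_{\mathbf y'}\rangle=e^{\lambda(\langle\mathbf y,\mathbf y'\rangle-1)}$. If $X$ is Poisson with mean $\lambda$, this gives
$$\Big\|\sum_{\mathbf y}w_{\mathbf y}\varphi_{\mathbf y}\Big\|^2=\mathbb E\|v_X\|^2\le N^{C_3}, \tag{12}$$
where $C_3$ depends only on $A$.

The identity in (12) holds for arbitrary weights $w'$, with their tensors $v'_j$. Lemma 2 gives $|\sum_{\mathbf y}w'_{\mathbf y}|\le\sqrt n\|v'_j\|$ for even $j$, and $X$ is even with probability at least $1/2$. Hence
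$$\Big|\sum_{\mathbf y}w'_{\mathbf y}\Big|\le\sqrt{2n}\,\Big\|\sum_{\mathbf y}w'_{\mathbf y}\varphi_{\mathbf y}\Big\|. \tag{13}$$

The operator $H=\langle\mathbf u,\mathbf e\rangle+\frac1{2\lambda}\partial_{\mathbf e}$ satisfies $H\varphi_{\mathbf y}=t(\mathbf y)\varphi_{\mathbf y}$ and $HH^*-H^*H=1/\lambda$. Apply Gram–Schmidt to the linearly independent functions $\varphi_{\mathbf y}$. On their span, $H$ is then represented by an upper triangular matrix $\mathbf H$ with diagonal entries $t(\mathbf y)$.

By the commutation relation, the squared norm of row $i$ of $\mathbf H$ exceeds that of column $i$ by at most $1/\lambda$. Summing over $i\le k$ gives $\sum_{i\le k<l}H_{il}^2\le k/\lambda$. Summing over $k$ shows that the off-diagonal part has norm at most $n/\sqrt\lambda\le2/N$. In operator norm, therefore,
$$\|\mathbf H\|\le2,\qquad\|\mathbf H^2-s_0\mathbf I\|\le N^{-\nu}+\frac4N+\frac4{N^2}\le9N^{-\nu}.$$

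Applying $H^\iota(H^2-s_0)^q$ to $\sum_{\mathbf y}w_{\mathbf y}\varphi_{\mathbf y}$ multiplies each weight by $t^\iota(t^2-s_0)^q$. The lemma now follows from (12) and (13). ∎
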